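\documentclass[11pt]{article}

\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\ip}[2]{\left\langle #1,#2\right\rangle}
\newcommand{\norm}[1]{\left\lVert #1\right\rVert}

\title{The \(s\)-Composability of Constant Steps:\\
A Short Lyapunov Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Grimmer, Shu, and Wang asked whether \(n\) gradient steps of normalized length
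\(h\in(1,2)\) form an \(s\)-composable schedule when \((h-1)^n(1+nh)=1\).
Zhao proved that they do, using a certificate built from \(2n-1\) interval
matrices and a detailed analysis of its weights.  We give a much shorter proof
of the full theorem.  Two scalar inequalities along the trajectory show that an
explicit potential contracts by the factor \((h-1)^2\) at each step.  The
potential contains one sequence of weights.  Its recurrence is a difference of
two squares, and the two signs required follow from the convexity of an
exponential and from three terms of a binomial series.  The argument treats all
horizons alike and needs no estimate of \(h\).
\end{abstract}

\section{Introduction}
\label{sec:introduction}

Exact worst-case bounds for gradient descent on smooth convex functions are
usually proved by adding up interpolation inequalities with nonnegative
multipliers \cite{drori,taylor}.  For constant normalized stepsizes close to
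\(2\), much of the effort goes into writing the multipliers down and checking
their signs.  This is so in the exact analyses of Rotaru, Glineur, and Patrinos
\cite{rotaru} and of Kim \cite{kim}.

Grimmer, Shu, and Wang \cite{gsw} defined \(s\)-composable schedules by a single
inequality that controls the final gradient, distance, and objective gap
together.  In their Example~2 they considered \(n\) steps of the length
\(h\in(1,2)\) determined by
\begin{equation}
 (h-1)^n(1+nh)=1.                                   \label{eq:balance}
\end{equation}
They noted that this schedule is \(s\)-composable for \(n=1,2\) and asked about
larger \(n\).  Zhao \cite{zhao} settled the question.

\begin{theorem}[Zhao, informal]
At every horizon \(n\geq1\), the constant schedule \eqref{eq:balance} is
\(s\)-composable.
\end{theorem}

Zhao's proof is the only earlier one we know of.  It combines \(2n-1\) matrices,
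with weights obtained from a recurrence involving third differences.  The
weights are put in closed form by lengthy summations.  Their positivity then
rests on three estimates of the stepsize, a monotone ratio, and a concavity
argument.  The proof below needs none of these steps.  Its only outside input
is the textbook inequality \eqref{eq:textbook}.

\paragraph{Proof idea.}
Put \(r=h-1\).  Telescoping the usual distance estimate from step \(k\) to step
\(n\) produces a tail sum \(T_k\) of function values and squared gradient norms.
The theorem follows once \(T_n\leq r^{2n}T_0\).  We use the same distance
estimate twice more, with the minimizer replaced by a point attached to either
end of the tail.  On averaging the two results, the squared displacement along
the tail cancels.  This gives a scalar bound on a quantity \(M_k\), which is
\(T_k\) less a local term.  A known one-step inequality bounds
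\(M_k-M_{k+1}\).  Together they show that
\[
 V_k=T_k-\frac{(1+th)^2-r^{-2t}}{h^2t(t+1)}\,M_k\quad(t=n-k\geq1),
 \qquad V_n=T_n,
\]
satisfies \(V_{k+1}\leq r^2V_k\).  Finally, \eqref{eq:balance} gives
\(V_0=T_0\).

Several ingredients have earlier sources.  The reduction to \(T_0\) is the one
used in \cite{zhao}, which goes back to \cite{gsw}.  The distance estimate and
the one-step inequality are in Wang, Ma, Yang, and Zhou
\cite[Lemmas~3.1 and~3.3]{wang}, who build on Teboulle and Vaisbourd
\cite{teboulle} and treat constant steps \(h\leq\sqrt2\).  Comparing a block of
iterates with a point of the trajectory is familiar from last-iterate bounds
for subgradient methods \cite{shamir} and from the gluing of stepsize schedules
\cite{altschuler,gsw}.  Multipliers formed from the gap between two extremal
trajectories appear in \cite{rotaru,kim}.

\paragraph{Contributions.}
The theorem is Zhao's.  What is new here is:
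\begin{enumerate}[(i)]
 \item the use of the averaged tail bound \eqref{eq:B} in place of interval
       matrices;
 \item the potential \(V_k\), which reduces the certificate to one identity in
       three scalars; and
 \item a verification of all signs in a few lines, with no exceptional horizon.
\end{enumerate}

\paragraph{Organization.}
Section~\ref{sec:reduction} introduces the tail sums and carries out the
reduction.  Section~\ref{sec:certificate} proves the contraction, and
Section~\ref{sec:positivity} checks the two signs it uses.
Section~\ref{sec:consequences} gives the scaled and proximal versions.

\section{Problem statement and reduction}
\label{sec:reduction}

Fix \(n\geq1\).  On \([0,1]\), the function \(r\mapsto r^n(1+n(1+r))\) increases
strictly from \(0\) to \(1+2n\), so it takes the value \(1\) at exactly one
\(r\in(0,1)\).  Set
\begin{equation}
 h=1+r,\qquad \alpha=1-r,\qquad R=1+nh=r^{-n}.      \label{eq:parameters}
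\end{equation}
We often use \(\alpha+h=2\) and \(\alpha h=1-r^2\).

\begin{definition}[{\cite[Definition~3]{gsw}}]
A schedule of positive steps \((h_0,\ldots,h_{n-1})\) is \emph{\(s\)-composable
with rate \(\eta\)} if two conditions hold.  First,
\(\eta=(1+\sum_ih_i)^{-1}=\prod_i(h_i-1)\).  Second, whenever \(f:\R^d\to\R\) is
convex and \(1\)-smooth with a minimizer \(x_\star\), the iteration
\(x_{i+1}=x_i-h_i\nabla f(x_i)\), started anywhere, obeys
\begin{equation}
 \frac{1-\eta}{2}\norm{\nabla f(x_n)}^2
 +\frac{\eta^2}{2}\norm{x_n-x_\star}^2
 +(\eta-\eta^2)\bigl(f(x_n)-f(x_\star)\bigr)
 \leq\frac{\eta^2}{2}\norm{x_0-x_\star}^2.          \label{eq:definition}
\end{equation}
\end{definition}

For the schedule \((h,\ldots,h)\), the first condition holds with \(\eta=1/R\)
by \eqref{eq:parameters}.  To prove the second, fix \(f\), \(x_\star\), and a
trajectory \(x_{i+1}=x_i-h\nabla f(x_i)\).

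\subsection{Smooth convex interpolation}

For \(i\in\{0,\ldots,n,\star\}\), write
\[
 g_i=\nabla f(x_i),\qquad G_i=\norm{g_i}^2,\qquad
 y_i=x_i-g_i,\qquad \varphi_i=f(x_i)-\tfrac12G_i.
\]
Adding a constant to \(f\) affects neither the trajectory nor
\eqref{eq:definition}, so we assume that
\[
 \varphi_n=0.
\]
Every convex \(1\)-smooth function satisfies
\begin{equation}
 f(x_j)\geq f(x_i)+\ip{g_i}{x_j-x_i}+\tfrac12\norm{g_i-g_j}^2;
                                                    \label{eq:textbook}
\end{equation}
see \cite[Theorem~2.1.5]{nesterov}.  On expanding the square, this takes the
standard form
\begin{equation}
 \varphi_j\geq\varphi_i+\ip{g_i}{y_j-y_i}.          \label{eq:interpolation}
\end{equation}

\subsection{A sufficient inequality for the tail sums}

Define
\begin{equation}
 T_k=G_n+h\sum_{i=k}^{n-1}(2\varphi_i+\alpha G_i),
 \qquad 0\leq k\leq n.                              \label{eq:T}
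\end{equation}
For \(0\leq i<n\) and any index \(j\), the gradient step and
\eqref{eq:interpolation} give
\[
 \norm{x_i-y_j}^2-\norm{x_{i+1}-y_j}^2
 =2h\ip{g_i}{y_i-y_j}+\alpha hG_i
 \geq h(2\varphi_i+\alpha G_i)-2h\varphi_j.
\]
Summing over \(k\leq i<n\), we obtain the distance estimate
\begin{equation}
 T_k\leq G_n+2(n-k)h\varphi_j+\norm{x_k-y_j}^2-\norm{x_n-y_j}^2,
 \qquad 0\leq k\leq n.                              \label{eq:distance}
\end{equation}

\begin{lemma}[Reduction]
\label{lem:reduction}
If \(T_0\geq R^2G_n\), then \eqref{eq:definition} holds with \(\eta=1/R\).
\end{lemma}

\begin{proof}
Take \(k=0\) and \(j=\star\) in \eqref{eq:distance}.  Here \(y_\star=x_\star\),
\(nh=R-1\), and
\(2\varphi_\star=2(\varphi_\star-\varphi_n)=G_n-2(f(x_n)-f(x_\star))\).
The hypothesis therefore gives
\begin{equation}
 R(R-1)G_n+\norm{x_n-x_\star}^2+2(R-1)\bigl(f(x_n)-f(x_\star)\bigr)
 \leq\norm{x_0-x_\star}^2.                          \label{eq:terminal}
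\end{equation}
Divide by \(2R^2\).
\end{proof}

\section{The Lyapunov certificate}
\label{sec:certificate}

\subsection{A step bound and a tail bound}

For \(0\leq k\leq n\), put
\begin{equation}
 M_k=T_k-\alpha\varphi_k-G_k.                       \label{eq:M}
\end{equation}

\begin{lemma}[Two scalar inequalities]
\label{lem:two-bounds}
Let \(0\leq k<n\) and \(t=n-k\).  Then
\begin{align}
 M_k-M_{k+1}&\leq2h\varphi_k,                       \label{eq:A}\\
 M_k&\leq(t+1)h\varphi_k.                           \label{eq:B}
\end{align}
\end{lemma}

\begin{proof}
Since \(T_k=T_{k+1}+2h\varphi_k+(1-r^2)G_k\), we have
\begin{equation}
 M_k=T_{k+1}+2h\varphi_k-(\alpha\varphi_k+r^2G_k).  \label{eq:M-shift}
\end{equation}
Let \(k<j\leq n\).  By \eqref{eq:interpolation},
\(\varphi_k-\varphi_j\geq\ip{g_j}{y_k-y_j}\) and
\(\varphi_j-\varphi_k\geq-\ip{g_k}{y_k-y_j}\).  The first plus \(r\) times the
second is \(\alpha(\varphi_k-\varphi_j)\geq\ip{g_j-rg_k}{y_k-y_j}\).
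Now \(y_k=x_{k+1}+rg_k\), so \(y_k-y_j=(g_j+rg_k)+(x_{k+1}-x_j)\), and hence
\begin{equation}
 \alpha\varphi_k+r^2G_k
 \geq\alpha\varphi_j+G_j+\ip{g_j-rg_k}{x_{k+1}-x_j}. \label{eq:pair}
\end{equation}
For \(j=k+1\) the inner product vanishes, and \eqref{eq:M-shift} gives
\eqref{eq:A}.

For \eqref{eq:B}, let \(z=x_{k+1}-x_n\).  Apply \eqref{eq:distance} to
\(T_{k+1}\), first with \(j=k\) and then with \(j=n\):
\begin{align*}
 T_{k+1}&\leq G_n+2(t-1)h\varphi_k+\norm{rg_k}^2-\norm{z+rg_k}^2,\\
 T_{k+1}&\leq G_n+\norm{z+g_n}^2-\norm{g_n}^2.
\end{align*}
The terms \(\norm z^2\) cancel in the average.  Using \eqref{eq:pair} with
\(j=n\), we get
\[
 T_{k+1}\leq(t-1)h\varphi_k+G_n+\ip{g_n-rg_k}{z}
 \leq(t-1)h\varphi_k+(\alpha\varphi_k+r^2G_k).
\]
Inserting this in \eqref{eq:M-shift} gives \eqref{eq:B}.
\end{proof}

\subsection{The weights}

Define
\begin{equation}
 w_0=0,\qquad
 w_t=\frac{(1+th)^2-r^{-2t}}{h^2t(t+1)}\quad(1\leq t\leq n).
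                                                    \label{eq:w}
\end{equation}
By \eqref{eq:parameters}, \(w_n=0\).  The relation
\(h^2t(t+1)w_t=(1+th)^2-r^{-2t}\) also holds at \(t=0\).  Thus, for
\(1\leq t\leq n\),
\[
 h^2t\bigl[r^2(t+1)w_t-(t-1)w_{t-1}\bigr]
 =r^2(1+th)^2-(th-r)^2=h^2t\,(2r-t\alpha h).
\]
Because \(2r+\alpha h=2-\alpha^2\), this can be written as
\begin{equation}
 (t+1)(r^2w_t+\alpha h)=(t-1)w_{t-1}+2-\alpha^2.    \label{eq:recurrence}
\end{equation}

\subsection{The contraction}

\begin{theorem}[Constant-step \(s\)-composability]
\label{thm:main}
For every \(n\geq1\), with \(r\) and \(h\) as in \eqref{eq:parameters}, the
schedule of \(n\) steps of length \(h\) is \(s\)-composable with rate
\(\eta=r^n=1/(1+nh)\).
\end{theorem}

\begin{proof}
Let \(V_k=T_k-w_{n-k}M_k\).  Since \(w_0=w_n=0\), we have \(V_0=T_0\) and
\(V_n=G_n\).  Fix \(0\leq k<n\) and put \(t=n-k\).  By \eqref{eq:T} and
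\eqref{eq:M},
\[
 r^2T_k-T_{k+1}=2h\varphi_k-\alpha h(T_k-G_k)
 =(2-\alpha^2)h\varphi_k-\alpha hM_k.
\]
Consequently,
\begin{align}
 r^2V_k-V_{k+1}
 &=(2-\alpha^2)h\varphi_k-(r^2w_t+\alpha h)M_k+w_{t-1}M_{k+1}\notag\\
 &=w_{t-1}\bigl[2h\varphi_k-M_k+M_{k+1}\bigr]
   +\frac{2-\alpha^2-2w_{t-1}}{t+1}\bigl[(t+1)h\varphi_k-M_k\bigr],
                                                    \label{eq:contraction}
\end{align}
where the coefficients of \(M_k\) agree by \eqref{eq:recurrence}.  Both brackets
are nonnegative by Lemma~\ref{lem:two-bounds}, and both multipliers are
nonnegative by Lemma~\ref{lem:signs} below.  Hence \(V_{k+1}\leq r^2V_k\) for
every \(k<n\), so \(T_0=V_0\geq r^{-2n}V_n=R^2G_n\).  Now apply
Lemma~\ref{lem:reduction}.
\end{proof}

\section{Nonnegativity of the multipliers}
\label{sec:positivity}

\begin{lemma}[Bounds on the weights]
\label{lem:signs}
For \(0\leq t\leq n\), we have \(0\leq w_t\leq1-\alpha^2/2\).
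\end{lemma}

\begin{proof}
This is clear for \(t=0\), so let \(t\geq1\).  The convex function
\(s\mapsto r^{-s}\) agrees with \(1+sh\) at \(s=0\) and \(s=n\).  Therefore
\(r^{-t}\leq1+th\), which gives \(w_t\geq0\).  Next, \(0<\alpha h<1\), and all
terms of the binomial series of \((1-\alpha h)^{-t}=r^{-2t}\) are positive.
Thus
\[
 r^{-2t}\geq1+t\alpha h+\frac{\alpha^2}{2}\,h^2t(t+1),
 \qquad\text{whereas}\qquad
 (1+th)^2=1+t\alpha h+h^2t(t+1).
\]
Subtracting gives \(w_t\leq1-\alpha^2/2\).
\end{proof}

The proof of Theorem~\ref{thm:main} is now complete.  The next two remarks are
explanatory.

\begin{remark}[Origin of the weights]
Suppose that \(g_0,\ldots,g_n\) all equal the same unit vector, as on the linear
part of a Huber function.  With \(t=n-k\), we then have \(\varphi_k=th\),
\(T_k=(1+th)^2\), and \(M_k=h^2t(t+1)\), and both \eqref{eq:A} and \eqref{eq:B}
are equalities.  Asking that the contraction be exact on this trajectory means
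asking that \(V_k=r^{-2t}\).  Solving for \(w_t\) gives \eqref{eq:w}.
\end{remark}

\begin{remark}[Relation to the interval certificate]
In the notation of \cite{zhao}, the multipliers behind \eqref{eq:A} form the
adjacent mode \(C^{[k,k+1]}\).  Those behind \eqref{eq:B} form the mixed
difference
\[
 C^{[k,n]}-C^{[k+1,n]}-C^{[k,n-1]}+C^{[k+1,n-1]},
\]
where a mode with fewer than two indices is zero.  Its nonzero off-diagonal
entries are just \(1\), \(r\), and \(h\), whereas those of the suffix mode
\(C^{[k,n]}\) used in \cite{zhao} vary along the interval.
\end{remark}

\section{Consequences and equivalent formulations}
\label{sec:consequences}

The consequences drawn in \cite{zhao} all follow from \eqref{eq:terminal}.

\subsection{General smoothness constants}

\begin{corollary}[Scaled inequality and sharpness]
Let \(f\) be convex and \(L\)-smooth, \(L>0\), with a minimizer \(x_\star\).  If
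\(x_{i+1}=x_i-(h/L)\nabla f(x_i)\) and \(\eta=1/R\), then
\[
 \frac{1-\eta}{2L}\norm{\nabla f(x_n)}^2
 +\frac{\eta^2L}{2}\norm{x_n-x_\star}^2
 +(\eta-\eta^2)\bigl(f(x_n)-f(x_\star)\bigr)
 \leq\frac{\eta^2L}{2}\norm{x_0-x_\star}^2.
\]
Equality holds for \(f(x)=L\norm x^2/2\) and every \(x_0\).
\end{corollary}

\begin{proof}
Apply Theorem~\ref{thm:main} to \(f/L\).  For the quadratic we may take \(L=1\).
Then \(x_n=(-r)^nx_0\), so \(G_n=\norm{x_n}^2=2f(x_n)=\norm{x_0}^2/R^2\).  Since
\(R(R-1)+1+(R-1)=R^2\), equality holds in \eqref{eq:terminal}.
\end{proof}

The three terms on the left are nonnegative, so each is at most the right side.
This bounds the gradient norm, the distance, and the objective gap
simultaneously.

\subsection{The relaxed proximal point algorithm}

\begin{corollary}[Proximal form]
Let \(\psi:\R^d\to\R\cup\{+\infty\}\) be proper, closed, and convex, with a
minimizer \(x_\star\).  If \(y_i=\operatorname{prox}_\psi(x_i)\) and
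\(x_{i+1}=x_i-h(x_i-y_i)\), then
\[
 \norm{x_n-x_\star}^2+2nh\bigl(\psi(y_n)-\psi(x_\star)\bigr)
 +nh(2+nh)\norm{x_n-y_n}^2\leq\norm{x_0-x_\star}^2.
\]
\end{corollary}

\begin{proof}
The Moreau envelope \(f(x)=\min_y\{\psi(y)+\frac12\norm{x-y}^2\}\) is convex and
\(1\)-smooth, and it has the same minimizers and minimum value as \(\psi\).  It
satisfies \(\nabla f(x_i)=x_i-y_i\) and
\(f(x_i)=\psi(y_i)+\frac12\norm{x_i-y_i}^2\); see \cite[Section~6.7]{beck}.
Substitute these in \eqref{eq:terminal} and use \(R^2-1=nh(2+nh)\).
\end{proof}

\section{Conclusion}

The \(s\)-composability of the balanced constant schedule follows from a step
bound, a tail bound, and the identity \eqref{eq:contraction}, all of which hold
for any stepsize in \((1,2)\).  The balancing equation supplies the rest.  It
makes the line \(1+th\) the chord of the exponential \(r^{-t}\) over \([0,n]\),
so the weights are nonnegative throughout the run and vanish at \(t=n\).

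\section{Disclosure}

The proof and the text were produced by Claude, an AI system made by Anthropic.
No step relies on computer calculation.  The paper has not been refereed.

\begin{thebibliography}{99}

\bibitem{altschuler}
J.~M. Altschuler and P.~A. Parrilo.
Acceleration by stepsize hedging: Silver stepsize schedule for smooth convex
optimization.
\emph{Mathematical Programming}, 213:1105--1118, 2025.

\bibitem{beck}
A.~Beck.
\emph{First-Order Methods in Optimization}. SIAM, 2017.

\bibitem{drori}
Y.~Drori and M.~Teboulle.
Performance of first-order methods for smooth convex minimization: a novel
approach.
\emph{Mathematical Programming}, 145:451--482, 2014.

\bibitem{gsw}
B.~Grimmer, K.~Shu, and A.~L. Wang.
Composing optimized stepsize schedules for gradient descent.
\emph{Mathematics of Operations Research}, doi:10.1287/moor.2024.0764.
arXiv:2410.16249.

\bibitem{kim}
J.~Kim.
A proof of exact convergence rate of gradient descent. Part~I. Performance
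criterion \(\norm{\nabla f(x_N)}^2/(f(x_0)-f_*)\).
arXiv:2412.04435, 2024.  See also arXiv:2412.04427.

\bibitem{nesterov}
Y.~Nesterov.
\emph{Lectures on Convex Optimization}. Springer, second edition, 2018.

\bibitem{rotaru}
T.~Rotaru, F.~Glineur, and P.~Patrinos.
Exact worst-case convergence rates of gradient descent: a complete analysis for
all constant stepsizes over nonconvex and convex functions.
arXiv:2406.17506, 2024.

\bibitem{shamir}
O.~Shamir and T.~Zhang.
Stochastic gradient descent for non-smooth optimization: Convergence results
and optimal averaging schemes.
In \emph{International Conference on Machine Learning}, 2013.

\bibitem{taylor}
A.~B. Taylor, J.~M. Hendrickx, and F.~Glineur.
Smooth strongly convex interpolation and exact worst-case performance of
first-order methods.
\emph{Mathematical Programming}, 161:307--345, 2017.

\bibitem{teboulle}
M.~Teboulle and Y.~Vaisbourd.
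An elementary approach to tight worst case complexity analysis of gradient
based methods.
\emph{Mathematical Programming}, 201:63--96, 2023.

\bibitem{wang}
B.~Wang, S.~Ma, J.~Yang, and D.~Zhou.
Relaxed proximal point algorithm: Tight complexity bounds and acceleration
without momentum.
arXiv:2410.08890, 2024.

\bibitem{zhao}
J.~Zhao.
Constant steps are \(s\)-composable: An exact interpolation certificate for
gradient descent.
arXiv:2609.11784, 2026.

\end{thebibliography}

\end{document}
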